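# SHARP RATES FOR ENTROPY FROM MOMENTS IN HIGH DIMENSION, UNDER LIPSCHITZ FORCES AND BOUNDED SUSCEPTIBILITY

Claude

*Autonomous unpublished manuscript*

## Summary

We consider densities $e^{-V}$ on $\mathbb R^p$ such that $\nabla V$ is Lipschitz, the coordinate means are bounded, and the covariance matrix stays bounded under all exponential and Gaussian tilts. Such densities may have exponentially many modes. We prove that their moments of order at most $2m$ determine the Shannon entropy to within $Cp/m^2$, with $C$ independent of the dimension, and that this order is optimal.

For $n$ observations with Gaussian noise of variance $\sigma^2$, the minimax absolute error has the exact order
$$p\,\min\left\{1,\left(\frac{\ln(2+\sigma^2+p/\ln n)}{\ln n}\right)^2\right\},$$
provided that $\sigma\ge1$ or that $\ln n$ is at most a small multiple of $p$. A moment estimator attains this rate from one random scalar projection of each observation. For noiseless data in the latter range, the rate persists for mixtures of up to $\sqrt n$ such densities.

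*Key words:* deconvolution; maximum entropy; minimax rate; moment-recovered density; random projections.

## 1. Introduction

The configurational entropy of a molecule is, up to a physical constant, the Shannon entropy
$$H(f)=-\int f(x)\ln f(x)\,dx \tag{1}$$
of the joint density of its $p$ internal coordinates. Typically $p$ is large and $f$ is multimodal. With this application in view, Mnatsakanov, Li & Harner (2011) proposed to recover $f$ from its moments and to insert the result in an empirical version of (1). They stressed that moments can be available when $f$ is observed only indirectly. Their moment estimators were assessed by simulation. Two questions remained: how much of a high-dimensional entropy do the moments determine, and is anything lost by using only moments?

For fixed $p$ and direct data, the theory is well developed; see Berrett, Samworth & Yuan (2019) and Han *et al.* (2020). At fixed smoothness, these results call for samples exponentially large in $p$. Barron & Sheu (1991) obtained rates for maximum entropy fitting of univariate moments. Alghamdi & Calmon (2024) expressed the entropy as a limit of functions of moments, for each fixed distribution with a moment generating function. For log-concave densities, two moments determine $H(f)$ to within $Cp$; this is the entropic form of the slicing theorem (Bobkov & Madiman 2011; Klartag & Lehec 2025). In the related problem of Lipschitz regression with Gaussian design, Bizeul & Klartag (2025) found the high-dimensional minimax rate $\ln p/\ln n$.

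Our aim is to answer both questions, up to constant factors, for the class of densities described in the Summary. Neither convexity nor a graph of interactions is assumed. Exact moments leave an uncertainty of order $p/m^2$. In the stated range of $n$, $p$ and $\sigma$, no estimator using the whole sample has a better rate than one using the moments of random projections.

Several ingredients come from earlier work. Our functional is a truncation of that of Alghamdi & Calmon. Lemmas 1 and 2 adapt the spectral monotonicity of Klartag & Putterman (2023). Its use for polynomial approximation under strongly log-concave measures was announced by Bizeul and Klartag, as reported by Chandrasekaran *et al.* (2026); see also arXiv:2612.44755 and arXiv:2612.27425. The latter preprint concerns distribution learning. Under a curvature lower bound, it proves a decay estimate and integrates a conditional inner product, as we do. We have seen only parts of these two preprints, and claim no priority for the strongly log-concave case of our approximation bound.

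Covariance bounds for all tilts are the basic hypothesis in Chen & Eldan (2022). Our main lower bound uses the random field of the spherical spin glass and a planting argument (cf. Achlioptas & Coja-Oghlan 2008). A different random construction was used by Eldan (2011) for volume estimation. The contributions here are the sharp entropy bound without convexity, its stability under indirect observation, and the matching lower bounds.

Sections 2, 3 and 4 treat exact moments, indirect observations and mixtures, respectively. Section 5 verifies the assumptions for a model of torsional angles, and Section 6 discusses the results. The theorems are proved in the Appendix.

## 2. Estimation from exact moments

Let $X$ have density $f$, and let $Z$ be an independent standard normal vector, with density $\gamma$. Fix an integer $m\ge1$ and put
$$T=(m+1)^2,\qquad U_t=\frac{\sqrt t\,X+Z}{\sqrt{1+t}}.$$
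Let $P=(P_t)_{0\le t\le T}$ be a measurable family of polynomial maps $\mathbb R^p\to\mathbb R^p$, of degree at most $m$ and with bounded coefficients. Define
$$Q_P(x)=\frac p2\ln\frac{2\pi e}{T}+\frac12\int_0^T \mathrm E\left|x-P_t\!\left(\frac{\sqrt t\,x+Z}{\sqrt{1+t}}\right)\right|^2dt. \tag{2}$$
This is a polynomial of degree at most $2m$.

Write $Q_f$ for the polynomial obtained when $P_t(U_t)$ is the least squares predictor of $X$ of degree at most $m$, and set
$$H_m(f)=\mathrm E\,Q_f(X)=\min_P \mathrm E\,Q_P(X). \tag{3}$$
The normal equations show that $Q_f$ and $H_m(f)$ depend only on the moments $\mu_\alpha=\mathrm EX^\alpha$, $|\alpha|\le2m$.

For $t\ge0$ and $y\in\mathbb R^p$, consider the tilted density
$$f_{t,y}(x)=\frac{f(x)\exp(y^\top x-t|x|^2/2)}{\mathcal Z(t,y)}.$$
Given $K,L\ge2$, let $\mathcal F$ be the class of densities on $\mathbb R^p$ that satisfy:

$(A_1)$: $f=e^{-V}$, where $\nabla V$ is $L$-Lipschitz;

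$(A_2)$: $\mathcal Z(t,y)<\infty$ and $\operatorname{Cov}(f_{t,y})\le KI$ for all $t\ge0$ and $y\in\mathbb R^p$;

$(A_3)$: every coordinate of $\mathrm EX$ lies in $[-K,K]$.

Condition $(A_2)$ bounds the susceptibility, that is, the response of the mean to an external field $y$. The class contains all centred densities with $K^{-1}I\le\nabla^2V\le LI$. Multimodal members are given in Section 5. Throughout, $c$ and $C$ denote positive constants that depend only on $K$ and $L$.

**Theorem 1.** *Let $p,m\ge1$ and $\Gamma=Ke^{KL+1}$.*

*(i) For every $P$, we have $\int e^{-Q_P}\le1$.*

*(ii) For every $f\in\mathcal F$,*
$$0\le H_m(f)-H(f)\le\left\{2(1+\Gamma L)^2+\frac L2\right\}\frac{p}{(m+1)^2}.$$

*(iii) There are two densities in $\mathcal F$ whose moments agree up to order $2m$ and whose entropies differ by at least $cp/m^2$.*

**Remark 1.** Let $f\in\mathcal F$. By (i) and (ii), the Kullback–Leibler divergence of $f$ from the moment-recovered density proportional to $e^{-Q_f}$ is at most $Cp/m^2$.

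Moreover, every density $g$ sharing the moments of $f$ up to order $2m$ satisfies
$$H(g)\le\int gQ_f\le H(f)+Cp/m^2.$$
Thus the maximum entropy value converges at the optimal rate. The same inequality holds if $g$ shares the $2m$-dimensional marginals of $f$. In this sense, correlations of order above $2m$ account for at most $C/m^2$ of the entropy per coordinate.

## 3. Estimation from indirect observations

Let $X_1,\dots,X_n$ be independent with density $f$, and let $\sigma\ge0$ be known. We consider two models.

*Vector model.* One observes $X_i+\sigma Z_i$, with independent standard normal vectors $Z_i$. The case $\sigma=0$ is direct sampling.

*Projection model.* One observes only $\theta_i$ and the scalar $S_i=\theta_i^\top(X_i+\sigma Z_i)$. The directions $\theta_i$ are uniform on $\mathbf S^{p-1}$ and independent of each other and of everything else.

Projection data can be generated from vector data, so it suffices to construct the estimator for projections. For $1\le k\le2m$, put
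$$v_k(\theta)=\left(\sqrt{k!/\alpha!}\;\theta^\alpha\right)_{|\alpha|=k},\qquad \Sigma_k=\mathrm E\,v_k(\theta)v_k(\theta)^\top,\qquad \psi_k(s)=\mathrm E(s+\mathrm i\sigma\xi)^k,$$
where $\xi$ is standard normal. Estimate the moments by $\hat\mu_0=1$ and
$$\left(\frac{\hat\mu_\alpha}{\sqrt{\alpha!}}\right)_{|\alpha|=k}=\frac1{n\sqrt{k!}}\,\Sigma_k^{-1}\sum_{i=1}^n v_k(\theta_i)\psi_k(S_i). \tag{4}$$
Let $\hat{\mathrm E}$ be the linear functional on polynomials that sends $x^\alpha$ to $\hat\mu_\alpha$.

Write $D=\binom{p+2m}{2m}$ and $\Lambda=2^mD$. Call $P$ *admissible* if each component $\sum c_\alpha x^\alpha$ of each $P_t$ satisfies $\sum c_\alpha^2\alpha!\le\Lambda^{C_0}$, where $C_0$ is the constant of Lemma 4. Our estimator is
$$\widehat H=\inf_{P\text{ admissible}}\hat{\mathrm E}\,Q_P. \tag{5}$$
For each $t$ and each coordinate, this minimizes a quadratic function over a ball of dimension at most $D$.

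The useful number of moments turns out to be of order
$$M=\frac{\ln n}{\ln(2+\sigma^2+p/\ln n)}.$$
We take $m=\lfloor\varepsilon M\rfloor$ with a small $\varepsilon=\varepsilon(K,L)>0$. If this gives $m=0$, we set $\widehat H=0$.

**Theorem 2.** *There is an absolute constant $c_0>0$ such that the following hold for all $p\ge1$, $n\ge3$ and $\sigma\ge0$.*

*(i) In the projection model,*
$$\sup_{f\in\mathcal F}\mathrm E|\widehat H-H(f)|\le \frac{Cp}{(1+M)^2}.$$

*(ii) If $\sigma\ge1$ or $\ln n\le c_0p$, then every estimator $\widetilde H$ in the vector model satisfies*
$$\sup_{f\in\mathcal F}\mathrm E|\widetilde H-H(f)|\ge \frac{cp}{(1+M)^2}.$$
*This bound already holds for even densities with $\frac12I\le\nabla^2V\le\frac32I$ almost everywhere.*

*Under the condition in (ii), the minimax risk in both models therefore has order $p/(1+M)^2$.*

**Remark 2.** Let $\sigma\le1$ and let $p$ be large. For a small fixed error $\delta$ per coordinate, the required sample size satisfies $\ln n\asymp\delta^{-1/2}\ln p$. For an error of one in the total entropy, it satisfies $\ln n\asymp\sqrt p\,\ln p$.

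## 4. Estimation for mixtures

A molecule with widely separated conformations can violate $(A_2)$ even when each conformation satisfies it. Let $\mathcal F^{(N)}$ consist of all mixtures of at most $N$ members of $\mathcal F$. The weights, components and labels are unknown.

**Theorem 3.** *Suppose that the $X_i$ are observed directly and that $3\le n\le e^{c_0p}$. The minimax absolute error for $H(f)$ over $\mathcal F^{(N)}$ has order*

*(i) $p/(1+M)^2$, with $\sigma=0$ in $M$, if $1\le N\le\sqrt n$;*

*(ii) $p$, if $N\ge n^2$.*

Thus, in this range, the rate is unaffected until the number of conformations becomes a power of the sample size.

## 5. Worked example

Let $p$ torsional angles, rescaled to $[0,1]$, have density $g=e^{-\Psi}$ with $\Psi$ smooth. Suppose that, for some $a>0$,
$$|\partial_i\Psi|\le a,\qquad \|\nabla^2\Psi\|_{\rm op}\le a,\qquad (\nabla^2\Psi)_{\rm off}\ge-\pi e^{-a}I,$$
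where "off" means that the diagonal is replaced by zeros. For instance, $\Psi$ may be the threefold potential $\sum_i\cos(6\pi u_i)$, which has $3^p$ wells, plus any interaction with bounded partial derivatives and sufficiently small Hessian. The interaction may couple all the angles at once.

Let $\Phi$ be the standard normal distribution function. Applying $\Phi^{-1}$ to each angle gives a vector $X$ with density $f(x)=g(\Phi(x_1),\dots,\Phi(x_p))\gamma(x)$, and
$$H(g)=H(f)-\tfrac12\mathrm E|X|^2-\tfrac p2\ln2\pi.$$
We claim that $f\in\mathcal F$, with $K$ and $L$ depending only on $a$. The chain rule gives $(A_1)$. Each one-dimensional conditional density is at most $e^a\Phi'$, which gives $(A_3)$.

For $(A_2)$ we use Helffer's argument (see Ledoux 2001). A smooth positive density $e^{-W}$ has spectral gap at least $\lambda$ if and only if
$$\mathrm E\{|\nabla^2u|^2+\nabla u^\top\nabla^2W\,\nabla u\}\ge\lambda\,\mathrm E|\nabla u|^2 \tag{6}$$
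for all test functions $u$ (Bakry, Gentil & Ledoux 2014, section 4.8). Here $|\cdot|$ is the Euclidean norm, for matrices as well as vectors.

Take $e^{-W}=f_{t,y}$. Each one-dimensional conditional is a normal density of variance at most one, multiplied by a factor whose logarithm oscillates by at most $a$. Its gap is therefore at least $e^{-a}$. Since $(\Phi')^2\le1/(2\pi)$, we also have $(\nabla^2W)_{\rm off}\ge-\frac12e^{-a}I$.

Now discard the mixed derivatives of $u$ on the left of (6), and apply the one-dimensional inequality to each coordinate. This yields (6) with $\lambda=e^{-a}/2$. Hence $\operatorname{Cov}(f_{t,y})\le2e^aI$, and the upper bounds of Theorems 1–3 apply to the transformed angles.

## 6. Discussion and conclusion

Under $(A_1)$–$(A_3)$, the moment approach has the following properties.

(i) The order of moments needed for a given accuracy per coordinate does not depend on $p$.

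(ii) In the range of Theorem 2(ii), no other method has a better rate.

(iii) In that range, reducing each observation to one random projection leaves the rate unchanged.

There are also limitations. The constant in Theorem 1 is exponential in $KL$. On the cube we use moments of the transformed angles, rather than of the angles themselves. The estimator for mixtures requires a search over a very large finite set. Finally, no lower bound is claimed when $\sigma<1$ and $\ln n>c_0p$, a region that contains the classical setting of direct data in fixed dimension.

## APPENDIX: Proofs

### A.1. Proof of Theorem 1

Let $B_t$ be a standard Brownian motion independent of $X$, and put $Y_t=tX+B_t$. The pair $(X,Y_t/\sqrt{t(1+t)})$ has the law of $(X,U_t)$. Let $e(t)$ be the least mean squared error in predicting $X$ from $Y_t$, and $e_m(t)$ the least error among polynomial predictors of degree at most $m$.

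For a density with finite entropy and second moments, the identity $I(X;Y_T)=\frac12\int_0^Te(t)\,dt$ of Guo, Shamai & Verdú (2005) gives
$$H(X)=\frac12\int_0^Te(t)\,dt+H(X\mid Y_T). \tag{7}$$

**Proof of (i).** We have $H(X\mid Y_T)\le H(X-Y_T/T)=\frac p2\ln(2\pi e/T)$. Hence (7) gives $H(g)\le\int gQ_P$ for every bounded, compactly supported density $g$. Take $g$ proportional to $e^{-Q_P}$ on a ball. It follows that the integral of $e^{-Q_P}$ over that ball is at most one. Let the radius tend to infinity. ∎

Now let $f\in\mathcal F$. The law of $X$ given $(Y_s)_{s\le t}$ is $f_{t,Y_t}$. Write $b(t,y)$ for the mean of $f_{t,y}$, and $A(t,y)=\nabla b(t,y)$ for its covariance. Define
$$\chi(t)=\begin{cases}K,&t\le L+1/K,\\ (t-L)^{-1},&t>L+1/K,\end{cases}\qquad \rho(t)=t\exp\int_0^t\chi(s)\,ds.$$
Direct integration shows that $t\le\rho(t)\le t(1+\Gamma t)$.

By $(A_1)$, the Fisher information matrix of $f_{t,y}$ is at most $(t+L)I$. The inequalities of Stam, Cramér–Rao and Brascamp–Lieb, together with $(A_2)$, give
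$$H(f_{t,y})\ge\frac p2\ln\frac{2\pi e}{t+L},\qquad \frac{I}{t+L}\le A(t,y)\le\chi(t)I. \tag{8}$$

Call a function on $[0,t_0]\times\mathbb R^p$ *regular* if it is smooth and each of its derivatives is bounded by a polynomial in $|y|$. Since $\nabla^2\ln\mathcal Z\le KI$, each $f_{t,y}$ is subgaussian about its mean with variance proxy $K$. Also $|b(t,y)|\le|b(t,0)|+K|y|$. Differentiation under the integral then shows that $b$ is regular.

In the same way, if $r$ is smooth with derivatives of polynomial growth, then
$$u(t,y)=\mathrm E\{r(Y_{t_0})\mid Y_t=y\}=\int \mathrm E\,r\big(y+(t_0-t)x+B_{t_0-t}\big)f_{t,y}(x)\,dx \tag{9}$$
is regular. These bounds justify the differentiations and integrations by parts below.

Put
$$\mathcal D=\partial_t+b^\top\nabla+\tfrac12\Delta,\qquad \mathcal L=\Delta+(b-y/t)^\top\nabla.$$
For regular $u$, Itô's formula gives $\frac d{dt}\mathrm Eu=\mathrm E\,\mathcal Du$, where functions are evaluated at $(t,Y_t)$. Both $b$ and the functions (9) define martingales, so they are annihilated by $\mathcal D$.

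**Lemma 1.** *Let $u$ and $w$ be regular vector-valued functions with $\mathcal Du=\mathcal Dw=0$, and put $J_u(t)=\mathrm E|\nabla u|^2$. For $t>0$,*
$$\frac d{dt}\mathrm E\langle u,w\rangle=\mathrm E\langle\nabla u,\nabla w\rangle=-\mathrm E\langle u,\mathcal Lw\rangle,\qquad \rho\,\mathrm E|\mathcal Lu|^2\le(\rho J_u)'.$$

**Proof.** The first equality follows from $\mathcal D\langle u,w\rangle=\langle\nabla u,\nabla w\rangle$. The density of $Y_t$ is proportional to $\mathcal Z(t,y)e^{-|y|^2/(2t)}$, whose logarithmic gradient is $b-y/t$. Integration by parts gives the second equality.

Let $R=\sum_i\mathrm E\,\nabla u_i^\top A\nabla u_i$, so that $R\le\chi J_u$. Differentiating $\mathcal Du_i=0$ gives $\mathcal D\nabla u_i=-A\nabla u_i$. Hence
$$J_u'=\mathrm E|\nabla^2u|^2-2R.$$
The negative log-density of $Y_t$ has Hessian $I/t-A$. Bochner's identity therefore gives
$$\mathrm E|\mathcal Lu|^2=\mathrm E|\nabla^2u|^2+J_u/t-R=J_u'+J_u/t+R.$$
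The result follows because $\rho'/\rho=1/t+\chi$. ∎

For $0<s\le t$, set
$$\kappa(s,t)=\exp\left(-\frac{m+1}2\int_s^t\frac{d\tau}{\rho(\tau)}\right).$$

**Lemma 2.** *Suppose that $r(Y_{t_0})$ in (9) is orthogonal to all polynomials in $Y_{t_0}$ of degree at most $m$. Then*
$$\|u(t,Y_t)\|_2\le\kappa(t,t_0)\|r(Y_{t_0})\|_2,\qquad 0<t\le t_0.$$

**Proof.** Put $a(t)=\mathrm E|u|^2$. Given $Y_{t_0}$, the vector $Y_t$ is normal with mean $(t/t_0)Y_{t_0}$ and constant covariance. Conditioning on $Y_{t_0}$ thus does not increase polynomial degree. Consequently, $u(t,Y_t)$ is orthogonal to polynomials in $Y_t$ of degree at most $m$.

Subtracting the Taylor polynomial of $u(t,\cdot)$ of degree $m$ at zero can therefore only increase its norm. Regularity then gives
$$a(t)=O(t^{m+1})\quad\text{as }t\downarrow0. \tag{10}$$
The implied constant may depend on all the data, and will play no role.

By Lemma 1, $a'=J_u\ge0$ and $(a')^2\le a\,\mathrm E|\mathcal Lu|^2\le a(\rho a')'/\rho$. Hence $\rho a'/a$ is nondecreasing wherever $a>0$.

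Suppose that it takes a value $\nu<m+1$ at some $t_1$. To the left of $t_1$ we have $(\ln a)'\le\nu/\rho\le\nu/t$, as long as $a>0$. Thus $a(t)\ge a(t_1)(t/t_1)^\nu$ on all of $(0,t_1]$, contradicting (10). Therefore $(\ln a)'\ge(m+1)/\rho$ wherever $a>0$, and integration proves the lemma. ∎

**Proof of (ii).** The lower bound follows from (i). For the upper bound, put
$$w(t,y)=(1+\Gamma t)b(t,y)-\Gamma y.$$
Since $\mathcal Db=0$ and $\mathcal Dy=b$, we have $\mathcal Dw=0$. Let $\delta(t)$ be the $L^2$ distance from $w(t,Y_t)$ to polynomial maps of degree at most $m$. As $m\ge1$,
$$e_m(t)-e(t)=\frac{\delta(t)^2}{(1+\Gamma t)^2}\le\frac{\delta(t)^2}{\Gamma\rho(t)}. \tag{11}$$

Fix $t$. Let $r$ be the residual of this projection, and define $u$ by (9) with $t_0=t$. Then $u(0,0)=\mathrm Er=0$. Lemmas 1 and 2 give
$$\delta(t)^2=\mathrm E\langle r,w\rangle=-\int_0^t\mathrm E\langle u,\mathcal Lw\rangle\,ds\le\delta(t)\int_0^t\kappa(s,t)\|\mathcal Lw(s,Y_s)\|_2\,ds.$$
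Both $\int_0^t\kappa(s,t)\,ds/\rho(s)$ and $\int_s^\infty\kappa(s,t)\,dt/\rho(t)$ are at most $2/(m+1)$. The first bound and the Cauchy–Schwarz inequality yield
$$\delta(t)^2\le\frac2{m+1}\int_0^t\kappa(s,t)\rho(s)\,\mathrm E|\mathcal Lw|^2\,ds.$$
The second bound, Fubini's theorem and Lemma 1 then give, for every $S>0$,
$$\int_0^S\frac{\delta^2}{\rho}\,dt\le\frac4{(m+1)^2}\int_0^S\rho\,\mathrm E|\mathcal Lw|^2\,ds\le\frac{4\rho(S)J_w(S)}{(m+1)^2}.$$

For $S>L$, (8) shows that $\nabla w=(1+\Gamma S)A-\Gamma I$ has operator norm at most $(1+\Gamma L)/(S-L)$. Hence
$$\limsup_{S\to\infty}\rho(S)J_w(S)\le\Gamma p(1+\Gamma L)^2.$$
Together with (11), this proves
$$\int_0^\infty(e_m-e)\,dt\le\frac{4p(1+\Gamma L)^2}{(m+1)^2}.$$
Finally, (7) and (8) give
$$H_m(f)-H(f)\le\frac12\int_0^T(e_m-e)\,dt+\frac p2\ln\left(1+\frac LT\right),$$
which is at most the stated bound. ∎

Part (iii) follows from the next lemma with $j=2m+2$. Here $\varphi=\Phi'$.

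**Lemma 3.** *For each even $j\ge4$, there is an even density $g_j=\varphi(1+v)$ on $\mathbb R$ with the same moments as $\varphi$ of orders below $j$, such that*
$$|v|\le\tfrac12,\qquad \tfrac12\le-(\ln g_j)''\le\tfrac32,\qquad H(\gamma)-H(g_j^{\otimes p})\ge cp/j^2.$$

**Proof.** Let $\mathsf h_j$ be the Hermite polynomial for the weight $e^{-x^2}$. Put $h(x)=\mathsf h_j(x)e^{-x^2/2}/\mathsf h_j(0)$ and $\omega^2=2j+1$. Then
$$h''+(\omega^2-x^2)h=0,\qquad h(0)=1,\qquad h'(0)=0.$$
The function $h'^2+(\omega^2-x^2)h^2$ has derivative $-2xh^2$, so it is at most $\omega^2$. In particular, $h^2\le2$ when $x^2\le j$.

Cramér's inequality $|\mathsf h_j(x)|e^{-x^2/2}\le C\sqrt{2^jj!}$ and the value $|\mathsf h_j(0)|=j!/(j/2)!$ give $|h|\le Cj^{1/4}$ everywhere. Thus $|h|\le C(1+|x|)$, and then
$$|h^{(i)}(x)|\le Cj^{i/2}(1+|x|)^3,\qquad i=0,1,2.$$
Variation of constants also gives $h(x)=\cos\omega x+O(1/\omega)$ on $[-2,2]$.

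Consequently, $u(x)=h(2x)e^{-3x^2/2}$ satisfies $|u^{(i)}|\le Cj^{i/2}$ for $i\le2$, and $\int u^2\varphi\ge c$. Since $u\varphi$ is a multiple of $\mathsf h_j(2x)e^{-4x^2}$, it annihilates polynomials of degree below $j$.

Take $v=\epsilon u/j$ with a small absolute $\epsilon>0$. The first two bounds follow. The second moments of $g_j$ and $\varphi$ agree, so the entropy difference equals
$$p\int(1+v)\ln(1+v)\,\varphi\ge\frac p4\int v^2\varphi\ge cp/j^2.\qquad∎$$

### A.2. Proof of Theorem 2(i)

For $R=\sum c_\alpha x^\alpha$, put $\|R\|_*=\sum|c_\alpha|\sqrt{\alpha!}$. We shall use
$$\alpha!\,\beta!\le(\alpha+\beta)!\le2^{|\alpha|+|\beta|}\alpha!\,\beta!.$$
Each of $p$, $T$, $D$ and $C^m$ is bounded by a fixed power of $\Lambda$.

Let $U$ denote $X$ or $U_t$. It is subgaussian with variance proxy $K$ and has bounded coordinate means. If $S$ is the support of $\alpha$, then
$$x^{2\alpha}\le\alpha!\,(12K)^{|\alpha|}e^{|x_S|^2/(12K)},\qquad \mathrm Ee^{|U_S-\mathrm EU_S|^2/(4K)}\le2^{|S|/2}.$$
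Since $|S|\le|\alpha|$, it follows that
$$\mathrm E(U+v)^{2\alpha}\le C^{|\alpha|+|v|^2}\alpha!,\qquad v\in\mathbb R^p. \tag{12}$$

**Lemma 4.** *There is $C_0=C_0(K,L)$ such that the least squares family $P$ of every $f\in\mathcal F$ is admissible. Every admissible $P$ satisfies $\|Q_P\|_*\le\Lambda^C$.*

**Proof.** We first show that the density $q$ of $U=U_t$ satisfies
$$q(x)^2\le e^{(L+1)|v|^2}q(x+v)q(x-v). \tag{13}$$
Write $U=aX+\sqrt{1-a^2}Z$. The two summands satisfy this inequality with $L/a^2$ and $1/(1-a^2)$, respectively, in place of $L+1$. By the Cauchy–Schwarz inequality, convolution preserves either bound. The smaller of the two constants is at most $L+1$.

Let $R$ have degree at most $m$. For $|v|^2\le m$ and $|\beta|\le m$, (12), (13) and the Cauchy–Schwarz inequality give
$$\mathrm E|R(U+v)U^\beta|\le C^m\sqrt{\beta!}\,\|R(U)\|_2. \tag{14}$$

Next, a polynomial of degree at most $m$ that is bounded by one on $[-1,1]^s$, where $s\le m$, has coefficients bounded by $24^m$. Indeed, its expansion in products of Chebyshev polynomials has at most $4^m$ terms, with coefficients bounded by $2^m$. Each product has monomial coefficients bounded by $3^m$.

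Applying this fact on the box $|v_i|\le\sqrt{\alpha_i}$ gives
$$|\partial^\alpha R(0)|\le24^m\sqrt{\alpha!}\sup_{|v|^2\le m}|R(v)|,\qquad |\alpha|\le m.$$
By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu_\alpha$ on $\{|v|^2\le m\}$, of total variation at most $24^m\sqrt{\alpha!}$, such that $\partial^\alpha R(x)=\int R(x+v)\,\nu_\alpha(dv)$ for all such $R$ and all $x$.

Insert this representation in Taylor's formula
$$\partial^\alpha R(0)=\sum_\beta\partial^{\alpha+\beta}R(U)\frac{(-U)^\beta}{\beta!},$$
take expectations, and use (14). We obtain $|\partial^\alpha R(0)|\le DC^m\sqrt{\alpha!}\,\|R(U)\|_2$, and hence
$$\|R\|_*\le D^2C^m\|R(U)\|_2.$$
Each component of the least squares predictor is an orthogonal projection of a coordinate of $X$, so its $L^2$ norm is at most $C$. This proves the first assertion.

For the second, extend $\|\cdot\|_*$ to polynomials in $(x,z)$. In degrees at most $2m$, it is submultiplicative up to a factor $C^m$. The substitution $x\mapsto ax+\sqrt{1-a^2}z$ increases it by at most $C^m$. Expectation over $z=Z$ does not increase it, because $|\mathrm EZ^\beta|\le\sqrt{\beta!}$. Apply these three facts to (2). ∎

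Lemma 4 and (3) imply
$$|\widehat H-H_m(f)|\le\Lambda^C\max_{|\alpha|\le2m}\frac{|\hat\mu_\alpha-\mu_\alpha|}{\sqrt{\alpha!}}. \tag{15}$$

We now bound the errors in (4). For any vector $a$, projection on the Hermite polynomials of degree $k$ gives $\mathrm E(a^\top v_k(Z))^2\ge k!|a|^2$. By homogeneity, the left side equals $\mathrm E|Z|^{2k}\,a^\top\Sigma_ka$. Since
$$\mathrm E|Z|^{2k}=p(p+2)\cdots(p+2k-2)\le2^kk!D,$$
we obtain $\|\Sigma_k^{-1}\|_{\rm op}\le2^kD$.

Next,
$$\mathrm E\{\psi_k(S_i)\mid\theta_i\}=\mathrm E\{(\theta_i^\top X_i)^k\mid\theta_i\}=\sqrt{k!}\;v_k(\theta_i)^\top\big(\mu_\alpha/\sqrt{\alpha!}\big)_{|\alpha|=k},$$
so (4) is unbiased. Both $\theta^\top(X-\mathrm EX)$ and $\theta^\top\mathrm EX$ are subgaussian with bounded variance proxy, the latter because $|\mathrm EX|\le K\sqrt p$. Hence $\mathrm E\psi_k(S_i)^2\le C^kk!(1+\sigma^2)^k$.

As $|v_k(\theta)|=1$, the expected maximum in (15) is at most $\Lambda^C(1+\sigma^2)^m/\sqrt n$. Put $\phi(m)=m\ln(2+\sigma^2+p/m)$, which is increasing in $m$. Since $\Lambda\le(2+p/m)^{Cm}$, Theorem 1 gives
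$$\mathrm E|\widehat H-H(f)|\le\frac{Cp}{m^2}+\frac{e^{C\phi(m)}}{m^2\sqrt n}. \tag{16}$$

Let $\tau=(\ln n)/M\ge\ln2$. For small $\varepsilon$,
$$\phi(\varepsilon M)\le\varepsilon M\{\tau+\ln(\tau/\varepsilon)\}\le2\varepsilon\{1+\ln(1/\varepsilon)\}\ln n.$$
We can therefore fix $\varepsilon$ so that $e^{C\phi(m)}\le\sqrt n$. This proves the bound when $m\ge1$. When $m=0$, it follows from $|H(f)|\le Cp$, a consequence of (8) at $t=0$, $y=0$. ∎

### A.3. Proof of Theorem 2(ii)

All constants in this subsection are absolute. Put $z=p/\ln n$.

Suppose first that $\sigma\ge1$ and $z\le\sigma^2/c_0$. Let $j\ge4$ be the least even integer with $(1+\sigma^2)^j\ge np$. In this case
$$\ln(2+\sigma^2+z)\le C\ln(1+\sigma^2),\qquad \ln(np)\le2\ln n+C\ln(1+\sigma^2),$$
so $j\le C(1+M)$.

Compare $\gamma$ with the density $g_j^{\otimes p}$ of Lemma 3. Adding noise and standardizing multiplies the $i$th Hermite coefficient of $v$ by $(1+\sigma^2)^{-i/2}$. The coefficients below $j$ vanish. Bounding each coordinate's Kullback–Leibler divergence by its $\chi^2$ divergence, we find that the divergence between the two laws of the data is at most
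$$np(1+\sigma^2)^{-j}\int v^2\varphi\le\tfrac14.$$
Le Cam's two-point bound gives risk at least $cp/j^2$.

In all remaining cases, $z\ge1/c_0$ and $\sigma^2\le z$. Since a statistician can add noise, it suffices to consider direct data. Let $k$ be the least even integer with
$$k\ge16+16\,\frac{\ln n}{\ln z}.$$
For small $c_0$, we have $k\le C(1+M)$ and $k\le34\ln n$. The latter gives $k/p\le z^{-1/2}$. We shall prove that the risk is at least $cp/k^2$.

Below, $\eta\in(0,1)$ is a small constant, fixed before $c_0$. The symbol $o(1)$ denotes a quantity that tends to zero as $c_0\to0$, uniformly in $n$ and $p$. Note that $p\ge1/c_0$.

**Step 1: a random density with an undetectable entropy deficit.** Let $G$ be a standard Gaussian element of $(\mathbb R^p)^{\otimes k}$. With $\bar x=x/|x|$, put
$$F(x)=\langle G,\bar x^{\otimes k}\rangle,\qquad \lambda=\frac{\eta\sqrt p}{k},\qquad W_0=\lambda F-\frac{\lambda^2}2,$$
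and
$$\mathcal Z_G=\int e^{W_0}\gamma,\qquad \mathcal N_G=\int\lambda(F-\lambda)e^{W_0}\gamma,\qquad g_G=\frac{e^{W_0}\gamma}{\mathcal Z_G}.$$
The radius $|x|$ has the same law under $g_G$ as under $\gamma$. Therefore
$$H(g_G)=H(\gamma)-\lambda^2/2+\ln\mathcal Z_G-\mathcal N_G/\mathcal Z_G. \tag{17}$$

Let $R$ be the inner product of two independent uniform unit vectors. Put $\zeta=\lambda^2R^k\ge0$ and $\Delta=\mathrm E\,\zeta e^{2\zeta}$. Gaussian integration gives $\mathrm E\mathcal Z_G=1$ and
$$\mathrm E(\mathcal Z_G-1)^2=\mathrm Ee^\zeta-1\le\Delta,\qquad \mathrm E\mathcal N_G^2=\mathrm E(\zeta+\zeta^2)e^\zeta\le\Delta.$$
The bounds $\mathrm ER^{2i}\le(2i-1)!!/p^i$ imply
$$\Delta\le\lambda^2(\mathrm ER^{2k})^{1/2}(\mathrm Ee^{4\lambda^2R^2})^{1/2}\le2\lambda^2(k/p)^{k/2}.$$
By the choice of $k$,
$$\Delta\le(k/p)^{k/4}\le z^{-2}n^{-2},\qquad \Delta/\lambda^4\le2\eta^{-2}kz^{-k/4}=o(1).$$
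Chebyshev's inequality and (17) show that, with probability $1-o(1)$,
$$\tfrac12\le\mathcal Z_G\le2,\qquad |\mathcal N_G|\le1,\qquad H(g_G)=H(\gamma)-\{\tfrac12+o(1)\}\lambda^2. \tag{18}$$

For fixed $x_1,\dots,x_n$, put $s=\lambda\sum_i\bar x_i^{\otimes k}$. Shifting $G$ by $s$ and applying Jensen's inequality gives
$$\mathrm E_G\prod_i\frac{g_G}{\gamma}(x_i)=\exp\Big(\lambda^2\sum_{i<j}(\bar x_i^\top\bar x_j)^k\Big)\,\mathrm E_G\mathcal Z_{G+s}^{-n}\ge(\mathrm E_G\mathcal Z_{G+s})^{-n}.$$
Here
$$\mathrm E_G\mathcal Z_{G+s}=\int\exp\Big(\lambda^2\sum_i(\bar x^\top\bar x_i)^k\Big)\gamma(x)\,dx.$$
Its average over independent standard normal $x_i$ is $(\mathrm Ee^\zeta)^n\le(1+\Delta)^n$. A second application of Jensen's inequality yields
$$\mathrm{KL}\big(\gamma^{\otimes n}\,\big\|\,\mathrm E_G\,g_G^{\otimes n}\big)\le n^2\Delta=o(1). \tag{19}$$

The density $g_G$ does not belong to $\mathcal F$. We next modify its potential on a set of exponentially small measure.

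**Step 2: the field is smooth around most points.** Put
$$\ell=\sqrt{p/k}\le\sqrt p/4,\qquad \mathcal S=\{\sqrt p/2\le|x|\le2\sqrt p\}.$$
On $\{|x|\ge\sqrt p/4\}$, the derivatives of $x\mapsto\bar x^{\otimes k}$ of order $j\le3$ have multilinear norm at most $C\ell^{-j}$.

To see this, restrict to a line of unit speed. The resulting curve $\nu=\bar x$ satisfies $|\nu^{(i)}|\le Cp^{-i/2}$ and $\nu'\perp\nu$. In the Leibniz expansion of $(\nu^{\otimes k})^{(j)}$, consider the terms with $a$ factors $\nu'$ and $b$ factors of higher order, so that $a+2b\le j$. Once the higher factors are placed, different placements of the factors $\nu'$ give orthogonal tensors. These terms thus have total norm at most $Ck^{a/2+b}p^{-j/2}\le C\ell^{-j}$. Polarization handles mixed derivatives.

Define
$$\Xi=|F|+\ell|\nabla F|+\ell^2\|\nabla^2F\|_{\rm op}.$$
For $x\in\mathcal S$ and $j\le2$, consider the Gaussian process $\ell^j\partial_v^jF(x+\ell u)$, indexed by $u$ and $v$ in the unit ball. Its variance is bounded, and it is $C$-Lipschitz from $(u,v)$ into $L^2$. Dudley's bound and Gaussian concentration give
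$$\Pr\Big(\sup_{B(x,\ell)}\Xi>C\sqrt p+s\Big)\le3e^{-cs^2},\qquad s>0.$$

For $i\ge0$, the set $\mathcal S\cap B(x,2^i\ell)$ is covered by at most $(3\cdot2^i)^p$ balls of radius $\ell$ centred in $\mathcal S$. Apply the last bound to these balls, with $s$ a large multiple of $2^i\sqrt p$, and sum over $i$. For each fixed $x\in\mathcal S$, we find that with probability at least $1-e^{-p}$,
$$\Xi(x')\le C\sqrt p\,(1+|x'-x|/\ell)\quad\text{for all }x'\in\mathcal S\cup B(x,\ell). \tag{20}$$

Let $\mathcal G$ be the set of $x\in\mathcal S$ that satisfy (20). It is closed and symmetric. By Fubini's theorem and Markov's inequality, there is an absolute $c_1>0$ such that, with probability $1-o(1)$,
$$\int_{\mathcal G^c}\gamma\le e^{-c_1p},\qquad \int(1+|W_0|+|x|^2)^2e^{2W_0}\gamma\le e^{2\eta p}. \tag{21}$$
For the second bound, we used that the integral has expectation at most $Cp^2e^{\lambda^2}$, where $\lambda^2\le\eta p$.

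**Step 3: extension.** Fix $G$ satisfying (18) and (21). Since $\lambda\sqrt p/\ell^2=\eta$, all $x,x'\in\mathcal G$ satisfy
$$\begin{aligned}|W_0(x')-W_0(x)-\nabla W_0(x)^\top(x'-x)|&\le C\eta|x'-x|^2,\\ |\nabla W_0(x')-\nabla W_0(x)|&\le C\eta|x'-x|.\end{aligned}\tag{22}$$
For $|x'-x|\le\ell$, this follows from Taylor's formula and (20). For $|x'-x|>\ell$, bound each term separately by (20).

We use the dimension-free Whitney extension theorem (Le Gruyer 2009; Azagra, Le Gruyer & Mudarra 2018). Suppose that values and gradients prescribed on a subset of a Hilbert space satisfy (22) with a constant $a$ in place of $C\eta$. The theorem states that they extend to a function on the whole space whose gradient is $C'a$-Lipschitz, with $C'$ absolute.

Let $W$ be such an extension of $W_0$ from $\mathcal G$. Averaging $W(x)$ and $W(-x)$ makes it even without changing it on $\mathcal G$. For small $\eta$, its gradient is $\frac12$-Lipschitz. The density $f_G$ proportional to $e^W\gamma$ then belongs to the subclass in Theorem 2(ii).

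At a point of $\mathcal G$, (20) gives $|W|\le C\eta p$ and $|\nabla W|\le C\eta\sqrt p$. Hence $|W(x)|\le C\eta(p+|x|^2)$ everywhere, and
$$\int(1+|W|+|x|^2)^2e^{2W}\gamma\le e^{C\eta p}.$$
By (21) and the Cauchy–Schwarz inequality, for small $\eta$,
$$\int_{\mathcal G^c}\left\{(1+|W|+|x|^2)e^W+(1+|W_0|+|x|^2)e^{W_0}\right\}\gamma\le e^{-c_1p/4}.$$
Now
$$H(f_G)=\frac p2\ln2\pi+\ln\int e^W\gamma+\frac{\int(|x|^2/2-W)e^W\gamma}{\int e^W\gamma},$$
and the same formula with $W_0$ gives $H(g_G)$. Since $W=W_0$ on $\mathcal G$, (18) yields
$$|H(f_G)-H(g_G)|\le Cpe^{-c_1p/4}=o(1)\lambda^2$$
and
$$\mathrm{TV}(f_G^{\otimes n},g_G^{\otimes n})\le Cne^{-c_1p/4}=o(1).$$

**Step 4: conclusion.** Suppose that $\widetilde H$ has risk at most $\lambda^2/20$ on the subclass. Consider the event $\{\widetilde H<H(\gamma)-\lambda^2/4\}$. By Markov's inequality, its probability is at most $1/5$ under $\gamma^{\otimes n}$ and at least $3/4$ under each $f_G^{\otimes n}$ of Step 3. It therefore has probability at least $3/4-o(1)$ under $\mathrm E_G\,g_G^{\otimes n}$. For small $c_0$, this contradicts (19) and Pinsker's inequality. The risk thus exceeds $\eta^2p/(20k^2)$. ∎

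### A.4. Proof of Theorem 3

For $f\in\mathcal F$, condition $(A_1)$ gives $f(x+v)+f(x-v)\ge2f(x)e^{-L|v|^2/2}$. Integrating over $v$ shows that $f\le C^p$. This bound and $\mathrm E|X|^4\le Cp^2$ pass to mixtures. Every density also satisfies $\Pr\{f(X)\le e^{-s}\gamma(X)\}\le e^{-s}$.

Hence $\mathrm E\{\ln f(X)\}^2\le Cp^2$ on $\mathcal F^{(N)}$, for every $N$. With $H^*=-n^{-1}\sum_i\ln f(X_i)$, it follows that
$$|H(f)|\le Cp,\qquad \mathrm E|H^*-H(f)|\le Cp/\sqrt n. \tag{23}$$

**Proof of (i).** The lower bound is Theorem 2(ii). For the upper bound, take $m=\lfloor\varepsilon M\rfloor$. By (23) we may assume that $m\ge1$. We use a covering argument of the kind in Yang & Barron (1999).

By Lemma 4, the set $\{Q_f:f\in\mathcal F\}$ lies in a $\|\cdot\|_*$-ball of radius $\Lambda^C$ in dimension $D$. By (12), $|\mathrm ER(X)|\le C^m\|R\|_*$ for polynomials of degree at most $2m$. A net of mesh $C^{-m}m^{-2}$ therefore gives a subset $\mathcal Q$ with $\ln|\mathcal Q|\le\Lambda^C$ such that, by Theorem 1,
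$$\min_{Q\in\mathcal Q}\int f\ln\frac f{e^{-Q}}\le\frac{Cp}{m^2}\quad\text{for all }f\in\mathcal F.$$

Let $\mathcal M$ consist of the functions
$$g=\sum_{j=1}^N\frac{k_j}{n+N}e^{-Q_j},\qquad Q_j\in\mathcal Q,\quad k_j\in\{0,\dots,n\},\quad 1\le\sum_jk_j\le n+N.$$
Each has integral at most one, and $\ln|\mathcal M|\le N\{\Lambda^C+\ln(n+1)\}$. For a mixture $f$ with weights $w_j$, take $k_j=\lceil nw_j\rceil$. The log-sum inequality gives a $g\in\mathcal M$ with
$$\int f\ln(f/g)\le Cp/m^2+N/n.$$

Define
$$\widetilde H=\min_{g\in\mathcal M}\Big\{-\frac1n\sum_i\ln g(X_i)\Big\}.$$
Then $\mathrm E(\widetilde H-H^*)\le Cp/m^2+N/n$. Also $\mathrm Ee^{n(H^*-\widetilde H)}\le|\mathcal M|$, so $\mathrm E(H^*-\widetilde H)_+\le n^{-1}\ln(1+|\mathcal M|)$. For $N\le\sqrt n$, these bounds and (23) yield
$$\mathrm E|\widetilde H-H(f)|\le\frac{Cp}{m^2}+\frac{C(\Lambda^C+\ln n+p)}{\sqrt n}.$$
Choosing $\varepsilon$ as after (16), and using $M\le2\ln n$, completes the proof. ∎

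**Proof of (ii).** The upper bound follows from (23). For the lower bound, let $f_0$ be the density of $\omega+Z$, with $\omega$ uniform on $\{-1,1\}^p$. Up to a constant, its potential is $\sum_i(x_i^2/2-\ln\cosh x_i)$. Its tilts are products of densities of variance at most two. Thus $f_0\in\mathcal F$, and $H(f_0)=H(\gamma)+c_2p$ with an absolute $c_2>0$. We may assume that $c_0\le c_2/4$.

Now draw $n^2$ independent copies of $\omega$, and mix equally the standard normal densities centred at these points. This random density belongs to $\mathcal F^{(N)}$. Its entropy is at most
$$H(\gamma)+2\ln n\le H(f_0)-c_2p/2.$$
With probability at least $1/2$, the $n$ observations carry distinct component labels. Conditionally on this event, and averaged over the centres, their law is exactly $f_0^{\otimes n}$. The two laws of the data are therefore within $1/2$ in total variation. Le Cam's bound gives risk at least $cp$. ∎

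## References

ACHLIOPTAS, D. & COJA-OGHLAN, A. (2008). Algorithmic barriers from phase transitions. *Proc. 49th IEEE Symp. Foundations of Computer Science*, 793–802.

ALGHAMDI, W. & CALMON, F.P. (2024). Measuring information from moments. *IEEE Trans. Inform. Theory* **70**, 763–802.

arXiv:2612.27425. Learning a distribution can be exponentially easier than learning its score. Preprint.

arXiv:2612.44755. Gaussian-rate polynomial approximation for strongly log-concave measures. Preprint.

AZAGRA, D., LE GRUYER, E. & MUDARRA, C. (2018). Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. *J. Funct. Anal.* **274**, 3003–3032.

BAKRY, D., GENTIL, I. & LEDOUX, M. (2014). *Analysis and Geometry of Markov Diffusion Operators*. Cham: Springer.

BARRON, A.R. & SHEU, C.-H. (1991). Approximation of density functions by sequences of exponential families. *Ann. Statist.* **19**, 1347–1369.

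BERRETT, T.B., SAMWORTH, R.J. & YUAN, M. (2019). Efficient multivariate entropy estimation via $k$-nearest neighbour distances. *Ann. Statist.* **47**, 288–318.

BIZEUL, P. & KLARTAG, B. (2025). Entropy and learning of Lipschitz functions under log-concave measures. arXiv:2509.10355.

BOBKOV, S. & MADIMAN, M. (2011). The entropy per coordinate of a random vector is highly constrained under convexity conditions. *IEEE Trans. Inform. Theory* **57**, 4940–4954.

CHANDRASEKARAN, G., GAITONDE, J., MOITRA, A. & VASILYAN, A. (2026). Low-degree learning from localization schemes. arXiv:2604.06109.

CHEN, Y. & ELDAN, R. (2022). Localization schemes: a framework for proving mixing bounds for Markov chains. arXiv:2203.04163.

ELDAN, R. (2011). A polynomial number of random points does not determine the volume of a convex body. *Discrete Comput. Geom.* **46**, 29–47.

GUO, D., SHAMAI, S. & VERDÚ, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inform. Theory* **51**, 1261–1282.

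HAN, Y., JIAO, J., WEISSMAN, T. & WU, Y. (2020). Optimal rates of entropy estimation over Lipschitz balls. *Ann. Statist.* **48**, 3228–3250.

KLARTAG, B. & LEHEC, J. (2025). Affirmative resolution of Bourgain's slicing problem using Guan's bound. *Geom. Funct. Anal.* **35**.

KLARTAG, B. & PUTTERMAN, E. (2023). Spectral monotonicity under Gaussian convolution. *Ann. Fac. Sci. Toulouse Math.* **32**, 939–967.

LEDOUX, M. (2001). Logarithmic Sobolev inequalities for unbounded spin systems revisited. In *Séminaire de Probabilités XXXV*, 167–194. Berlin: Springer.

LE GRUYER, E. (2009). Minimal Lipschitz extensions to differentiable functions defined on a Hilbert space. *Geom. Funct. Anal.* **19**, 1101–1118.

MNATSAKANOV, R.M., LI, S. & HARNER, E.J. (2011). Estimation of multivariate Shannon entropy using moments. *Aust. N. Z. J. Stat.* **53**, 271–288.

YANG, Y. & BARRON, A. (1999). Information-theoretic determination of minimax rates of convergence. *Ann. Statist.* **27**, 1564–1599.
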